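# Lower Bounds for Lasso-TD: Horizon, Look-Ahead, and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the estimation error of Lasso-TD depends on the horizon $H=1/(1-\gamma)$, and gives evidence that this dependence is forced by computation. Rewards are bounded by 1, and the value function is an $s$-sparse combination of $d$ normalized features bounded by $L$. We first work in the Markov design setting, with a compatibility constant of order one and with $d$ and the sample size $n$ above polynomial thresholds. For $m\le H$, the worst-case squared error of optimally tuned $m$-step Lasso-TD is of order $H^3\min\{L^2,H/m\}\,s\log d/n$. For the original method ($m=1$) and $L^2\ge H$, it is quartic in $H$.

We then consider learning from independent stationary $m$-step windows with a well-conditioned Gram matrix. When $d\ge s^4$ and $s$ is large relative to the horizon and the inverse accuracy, the same rate is a lower bound for low-degree estimators. Without the factor $\log d$, it also holds for algorithms that make polynomially many statistical queries. A polynomial-time method attains this rate after a burn-in, whereas exhaustive search attains $H^3s/n$, up to a logarithm, for every $m$.

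## 1. Introduction

Lasso-TD estimates a value function by the fixed point of an empirical Bellman operator composed with an $\ell_1$-penalized projection (Kolter & Ng, 2009; Johns et al., 2010). Ghavamzadeh, Lazaric, Munos and Hoffman (2011) gave its first finite-sample analysis. For an $s$-sparse value function and compatibility constant $\psi$, their bound on the squared error is of order $H^4L^2s\log d/(n\psi^2)$. The dependence on $s$, $d$ and $n$ is that of Lasso in regression. Their analysis leaves open how much of the factor $H^4L^2$ is needed, either by Lasso-TD or by any other tractable method that bootstraps after one step.

Later work gave guarantees for other sparse estimators (Geist et al., 2012; Pires & Szepesvári, 2012; Hao et al., 2021; Zhao et al., 2026). The lower bounds we know for on-policy evaluation are information-theoretic (Mou et al., 2020; Duan & Wainwright, 2022). In sparse regression, Zhang et al. (2014), Kelner et al. (2024) and Buhai et al. (2024) established or gave evidence for computational gaps. These gaps require an ill-conditioned Gram matrix.

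In this paper, we prove two lower bounds, both governed by
$$\Lambda^2=\min\{L^2,\;H/m\},$$
where $m\le H$ is the look-ahead. Theorem 2 shows that, for large $n$ and $d$, $m$-step Lasso-TD can have squared error of order $H^3\Lambda^2s\log d/n$ for all regularization parameters at once, even with orthogonal features. Theorem 3, the main result, shows that low-degree and statistical query methods also pay the factor $H^3\Lambda^2$ when they learn from independent $m$-step windows. It requires large $s$ and $d\ge s^4$, and it holds with a Gram matrix of bounded condition number.

Two upper bounds serve as benchmarks. Theorem 1 matches Theorem 2. Theorem 4 matches Theorem 3 after a burn-in, and shows that the factor $\Lambda^2$ disappears if computation is unlimited. Thus bootstrapping opens a gap as large as $H$ between statistical and computational limits, in these two models of computation, under the assumptions that make sparse regression easy.

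## 2. Preliminaries

We consider a Markov chain with reward $|R|\le1$, discount $\gamma\in[1/2,1)$ and value function $V$, so that $|V|\le H$. There are $d\ge2$ features with $|\varphi_j|\le L$, where $L\ge1$. We write $\phi=(\varphi_j)_j$ and $f_\alpha=\phi^\top\alpha$. For a trajectory $X_1,\dots,X_n$, the vectors of values and rewards are $v$ and $r$, and $\langle y,y'\rangle_n=\frac1n\sum_ty_ty'_t$. The look-ahead $m$ is an integer in $[1,H]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $K=\lceil H\rceil\le 3H/2$ and $g_i=1-\gamma^i$. We use the elementary bounds
$$1-\gamma^m\ge\frac m{2H},\qquad \gamma^H\ge\frac14,\qquad g_K\ge\frac12,\qquad \sum_{i=1}^Kg_i^2\ge\frac K8. \tag{1}$$
The last one follows from $g_i\ge(1-e^{-1})i/K$.

We also use Freedman's inequality in the following form (Beygelzimer et al., 2011). If $M_t$ are martingale differences and $\eta>0$ is a constant with $\eta|M_t|\le1$, then with probability at least $1-e^{-\ell}$,
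$$\sum_tM_t\le\eta\sum_t\mathbb E_tM_t^2+\ell/\eta. \tag{2}$$

Extend the trajectory by one step and put $Y_t=R(X_t)+\gamma V(X_{t+1})$. The noise $\xi_t=Y_t-V(X_t)$ has conditional mean zero, and we denote its conditional variance by $\sigma_t^2$. Since $Y_t$ is a convex combination of $HR(X_t)$ and $V(X_{t+1})$,
$$|Y_t|\le H,\qquad Y_t^2\le H+V(X_{t+1})^2,\qquad \sigma_t^2=\mathbb E_tY_t^2-V(X_t)^2. \tag{3}$$
In particular, $\mathbb E\xi_t^2\le H$ for a stationary chain.

## 3. Lasso-TD with Look-Ahead

Let $\widehat P$ be the shift, with $(\widehat Py)_t=y_{t+1}$ and $(\widehat Py)_n=0$, and let $\widehat Ty=r+\gamma\widehat Py$. Let $\Pi_\lambda y=f_\alpha$, where $\alpha$ minimizes $\|y-f_\alpha\|_n^2+\lambda\|\alpha\|_1$. The map $\Pi_\lambda$ is non-expansive (Ghavamzadeh et al., 2011, Lemma 1), so $\Pi_\lambda\widehat T^m$ is a $\gamma^m$-contraction. We call its fixed point $\hat f=f_{\hat\alpha}$ the *$m$-step Lasso-TD* estimate. The original method is the case $m=1$.

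The optimality conditions are
$$\langle\varphi_j,\widehat T^m\hat f-\hat f\rangle_n\in\tfrac\lambda2\,\partial|\hat\alpha_j|\quad\text{for all }j. \tag{4}$$
Since $\widehat P$ has norm at most one,
$$\langle y,(I-\gamma^m\widehat P^m)y\rangle_n\ge\tfrac m{2H}\|y\|_n^2. \tag{5}$$

For $\alpha$ with support $S$ of size $s_\alpha$, the compatibility constant is given by
$$\psi_\alpha^2=\min\big\{s_\alpha\|f_\beta\|_n^2/\|\beta_S\|_1^2:\ \|\beta_{S^c}\|_1\le3\|\beta_S\|_1\ne0\big\}.$$
Ghavamzadeh et al. (2011, Eq. 22) show that $\max_j|\langle\varphi_j,y-v\rangle_n|\le\lambda/4$ implies $\|v-\Pi_\lambda y\|_n\le\|v-f_\alpha\|_n+3\lambda\sqrt{s_\alpha}/(2\psi_\alpha)$. If this hypothesis holds for $y=\widehat T^mv$, the contraction property gives
$$\|v-\hat f\|_n\le\frac{2H}m\Big(\|v-f_\alpha\|_n+\frac{3\lambda\sqrt{s_\alpha}}{2\psi_\alpha}\Big). \tag{6}$$

## 4. Markov Design Bounds

In this section, the error is measured on the observed trajectory. Section 4.1 gives an upper bound, and Section 4.2 shows that its leading estimation term cannot be reduced.

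### 4.1. Sparsity Oracle Inequality

**Theorem 1.** *Let $\delta\in(0,1)$, $\ell=\log(3d/\delta)$ and $\lambda=16m\Lambda\sqrt{H\ell/n}+40mLH\ell/n$. With probability at least $1-\delta$, if $\max_j\|\varphi_j\|_n\le1$, then every $\alpha$ with $\psi_\alpha>0$ satisfies*
$$\|v-\hat f\|_n\le\frac{2H}m\|v-f_\alpha\|_n+\frac{\sqrt{s_\alpha}}{\psi_\alpha}\Big(48\Lambda\sqrt{\frac{H^3\ell}n}+\frac{120LH^2\ell}n\Big).$$

**Remark 1.** No stationarity or mixing is assumed. For $m=1$, the factor $H^4L^2$ in the leading term of the squared error becomes $H^3\min\{L^2,H\}$. For $m=\lfloor H\rfloor$, it becomes $H^3$.

The proof uses a weighted, pathwise form of the total variance argument familiar from Azar et al. (2013).

**Lemma 1.** *Let $w_t\in[0,B]$ be determined by $X_1,\dots,X_t$, and let $w_0=0$. With probability at least $1-e^{-\ell}$,*
$$\sum_tw_t\sigma_t^2\le2H\sum_tw_t+2H^2\sum_t(w_t-w_{t-1})_++16BH^2\ell.$$

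*Proof of Lemma 1.* Let $u_t=H^2-V(X_t)^2\in[0,H^2]$. By Eq. 3,
$$\sum_tw_t\sigma_t^2\le\sum_tw_t(\mathbb E_tY_t^2-Y_t^2)+H\sum_tw_t+\sum_tw_t(u_t-u_{t+1}).$$
Summation by parts bounds the last sum by $H^2\sum_t(w_t-w_{t-1})_+$. The terms of the first sum are martingale differences bounded by $BH^2$. Their conditional variances are at most $4BH^2w_t\sigma_t^2$, because $|Y_t^2-V(X_t)^2|\le2H|\xi_t|$. Eq. 2 with $\eta=1/(8BH^2)$ bounds that sum by $\frac12\sum_tw_t\sigma_t^2+8BH^2\ell$. Rearranging gives the claim. ∎

*Proof of Theorem 1.* Fix $j$ and let $z_t=\sum_{0\le i<\min(m,t)}\gamma^i\varphi_j(X_{t-i})$, so that $|z_t|\le mL$. From $\widehat T^mv-v=\sum_{i<m}(\gamma\widehat P)^i(\widehat Tv-v)$ we obtain
$$n\langle\varphi_j,\widehat T^mv-v\rangle_n=\sum_tz_t\xi_t-\gamma z_nV(X_{n+1}).$$
We apply Lemma 1 with $B=m^2L^2$ and weights $w_t\ge z_t^2$. If $L^2\le H/m$, take $w_t=B$. Otherwise take $w_t=m\sum_{0\le i<\min(m,t)}\varphi_j(X_{t-i})^2$. These weights satisfy $\sum_tw_t\le m^2n$ and $\sum_t(w_t-w_{t-1})_+\le mn$ when $\|\varphi_j\|_n\le1$. In both cases,
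$$\sum_tz_t^2\sigma_t^2\le W:=4nm^2H\Lambda^2+18m^2L^2H^2\ell.$$
Eq. 2, applied to $\pm z_t\xi_t$ with $\eta=\sqrt{\ell/W}$, then gives
$$n|\langle\varphi_j,\widehat T^mv-v\rangle_n|\le2\sqrt{W\ell}+mLH\le n\lambda/4.$$
We used three events per feature. A union bound and Eq. 6 complete the proof. ∎

### 4.2. A Lower Bound for Every Regularization Parameter

**Theorem 2.** *Let $s\ge2$, $d\ge CH^4s^2$ and $n\ge CH^2\Lambda^2s\log d$. There are a finite Markov chain and features bounded by $\Lambda$, orthogonal under the stationary distribution, such that $V=f_{\alpha^*}$ with $\|\alpha^*\|_0\le s$, $\max_j\|\varphi_j\|_n\le1$ and $\psi_{\alpha^*}^2\ge1/80$. With probability at least $0.9$, $m$-step Lasso-TD satisfies*
$$\inf_{\lambda\ge0}\|v-\hat f\|_n^2\ge c\,\frac{H^3\Lambda^2s\log d}n.$$

**Remark 2. (Tightness)** The bound covers data-dependent choices of $\lambda$ and matches Theorem 1. If $L^2\ge H/m$, the stationary Gram matrix of the example has all its eigenvalues in $[1/40,1/2]$. The quartic rate at $m=1$ is therefore not caused by poor conditioning.

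**Remark 3. (Lasso-TD vs. LSTD)** In this example, LSTD on the relevant features has zero error, because the Bellman equation holds pathwise wherever those features are non-zero. The whole error comes from feature selection. The split into large and small $\lambda$ follows the "large signal bias" and "noise barrier" of Bellec (2018).

*Proof of Theorem 2.*

**Step 1: The chain.** Let $k$ be the largest power of 4 not exceeding $s-1$, so that $k\ge s/4$. Let $W$ be the $k\times k$ Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$. Its entries are $\pm1$, its columns are orthogonal, and its rows sum to $\sqrt k$.

The chain runs through episodes of length $T=2K+3m\in[2H,6H]$. Episode $e$, counted modulo $k$, has three phases. Each phase draws fresh uniform signs when it starts and keeps them until it ends. The parameter $\rho\in(0,1]$ is chosen below.

- *Flash*, $m$ steps. The reward is 0, and $\varphi_j=\Lambda x_j$ for $k<j<d$, where the $x_j$ are signs.
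- *Payoff*, steps $i=K,\dots,1$. The reward is a sign $y$, and $\varphi_0=yg_i$. Then come $m$ idle steps.
- *Drift*, steps $i=K,\dots,1$. The reward is $\rho z$ for a sign $z$, and $\varphi_j=zg_iW_{ej}$ for $1\le j\le k$. Then come $m$ idle steps.

All unspecified features and rewards are zero. The state consists of the position in the cycle and the current signs. We prepend $n\bmod kT$ transient idle steps. The trajectory then contains exactly $M$ episodes, where $k$ divides $M$ and $n/2\le MT\le n$.

The value is $Hyg_i$ in a payoff, $\rho Hzg_i$ in a drift, and zero elsewhere. Hence $\alpha_0^*=H$, the drift coefficients are $\beta^*=(\rho H/\sqrt k)\mathbf 1$, and all other coefficients vanish.

By Eq. 1, the empirical Gram matrix of $\varphi_0,\dots,\varphi_k$ is $\kappa I$ with $\kappa\in[1/80,1/2]$. The remaining features are supported on other states and have squared norm at most $m\Lambda^2/T\le1/2$. This gives the claims about normalization and compatibility. Orthogonality follows from the independence of the signs and the orthogonality of the columns of $W$.

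Set
$$h=\Big\lfloor\frac{\log d}6\Big\rfloor,\quad\tau=\sqrt{\frac{hM}8},\quad p=\lceil H\Lambda^2s\rceil,\quad\lambda_0=\frac{m\Lambda H\tau}{16n},\quad\rho=\frac{\lambda_0\sqrt k}{6m}.$$
Then $\lambda_0/m$ is of order $\Lambda\sqrt{H\log d/n}$. For $C$ large, the assumptions give $h\ge1$, $\rho\le1$, $\lambda_0/m\le1/160$ and $M\ge ph$.

**Step 2: $\lambda>\lambda_0$.** Let $\hat\beta$ be the drift block of $\hat\alpha$. Multiply Eq. 4 by $\hat\beta_j$ and sum over this block. The idle steps decouple the block from the others, and the $m$-step reward at a drift state is at most $m\rho$ in absolute value. With Eq. 5, this gives
$$\tfrac\lambda2\|\hat\beta\|_1\le m\rho\|f_{\hat\beta}\|_n\le m\rho\|\hat\beta\|_2.$$
Suppose that $\|\hat\beta-\beta^*\|_2\le\rho H/2$. Then $\|\hat\beta\|_1\ge\rho H\sqrt k/2$ and $\|\hat\beta\|_2\le3\rho H/2$. This forces $\lambda\le6m\rho/\sqrt k=\lambda_0$, a contradiction. Therefore $\|v-\hat f\|_n^2\ge\rho^2H^2/320$, which has the required order.

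**Step 3: Features correlated with the payoffs.** From now on, $y$ and $x_j$ denote the vectors in $\{\pm1\}^M$ that collect the signs over all episodes. Call a flash feature *good* if $x_j^\top y\ge\tau$.

By the Paley–Zygmund inequality, a sum of $l$ uniform signs is at least $\sqrt l/2$ with probability at least $3/32$. Split the episodes into $h$ blocks of length at least $M/(2h)$. It follows that, given $y$, the flash features are independently good with probability at least $(3/32)^h\ge d^{-1/2}$. Since $d\ge CH^4s^2$, Chebyshev's inequality yields $p$ good features with probability at least $0.95$.

Let $w$ be the average of the first $p$ good vectors, and let $w_\perp$ be its component orthogonal to $y$. Given $y$ and the set of good indices, these vectors are independent. By symmetry, their means are multiples of $y$. Hence $\mathbb E\|w_\perp\|_2^2\le M/p$. Altogether, with probability at least $0.9$,
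$$w^\top y\ge\tau\qquad\text{and}\qquad\|w_\perp\|_2^2\le20M/p.$$
This event does not depend on $\lambda$.

**Step 4: $\lambda\le\lambda_0$.** Eqs. 4 and 5, applied to $\varphi_0$, give $|H-\hat\alpha_0|\le80H\lambda/m\le H/2$. At the flash state that precedes payoff $e$ by $i$ steps,
$$y_e(\widehat T^m\hat f)_t=H(\gamma^i-\gamma^m)+\gamma^m\hat\alpha_0g_{K-m+i}\ge\tfrac12\gamma^iHg_K\ge H/16.$$
Let $b\ge H/16$ be the average of this quantity over $i=1,\dots,m$. Let $u_e$ be the value of $\hat f$ during flash $e$, where the true value is zero.

For every flash feature, Eq. 4 gives $|x_j^\top(by-u)|\le n\lambda/(2m\Lambda)\le b\tau/2$. Averaging over the chosen features, we get $w^\top u\ge b\,w^\top y/2$. By the Cauchy–Schwarz inequality,
$$\|u\|_2^2\ge\frac{b^2(w^\top y)^2/4}{(w^\top y)^2/M+\|w_\perp\|_2^2}\ge\frac{b^2/4}{1/M+160/(ph)}\ge cH^2ph.$$
The claim follows from $\|v-\hat f\|_n^2\ge\|u\|_2^2/n$. ∎

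## 5. Random Design Bounds

The example above can be repaired by giving each feature its own penalty. One might therefore hope that a better tractable method always removes the factor $\Lambda^2$. This section rules that out in two standard models of computation.

Let $\mathcal C(s,d,L)$ be the class of problems with a stationary distribution $\mu$ such that
$$V=f_{\alpha^*},\qquad\|\alpha^*\|_0\le s\le d,\qquad|\varphi_j|\le L,\qquad c_0I\preceq\mathbb E_\mu\phi\phi^\top\preceq2I,$$
where $c_0=2^{-12}$. A *window* is a path $X_0,\dots,X_m$ with $X_0\sim\mu$, observed through its features and rewards. A budget of $n$ transitions buys $N=n/m$ independent windows. The learner may output any function $\widehat V$ of the observed state, not necessarily sparse or linear.

**Definition 1 (Degree).** An estimator has *degree $D$* if each of its predictions is a sum of functions of the data, each depending only on the rewards and on at most $D$ of the $d$ feature columns. This is the coordinate degree of Hopkins (2018), with whole columns as coordinates. It includes all polynomials of degree $D$ in the data.

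**Definition 2 (Statistical Queries).** A query is a $[0,1]$-valued function of one window. If its mean is $p$, the oracle $\mathrm{VSTAT}(N)$ may return any number within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$ (Feldman et al., 2017). Queries may be adaptive.

### 5.1. Computational Lower Bound

**Theorem 3.** *Let $s\ge CH/m$, $d\ge s^4$ and $0<\varepsilon\le H/256$. For an integer $1\le D\le s^{1/4}/2$, put*
$$n_D=\min\Big\{\frac{H^3\Lambda^2s}{\varepsilon^2},\ \frac{Hs^2}D\Big\}.$$

*(a) If $n\le c\,n_D\log d$, then every estimator of degree $D$ has $\mathbb E\|\widehat V-V\|_\mu^2>\varepsilon^2$ on some problem in $\mathcal C(s,d,L)$.*

*(b) Let $n\le c\,n_D/D$. Suppose that an algorithm achieves $\|\widehat V-V\|_\mu\le\varepsilon$ with probability at least $2/3$, for every problem in $\mathcal C(s,d,L)$ and every $\mathrm{VSTAT}(n/m)$ oracle. Then it makes more than $d^{(D-1)/2}/12$ queries in the worst case.*

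**Remark 4. (Scope)** The first term of $n_D$ is the smaller one when $s\ge DH^2\Lambda^2/\varepsilon^2$. Part (b) covers methods that use the data only through averages over windows and tolerate errors of sampling size in those averages. Within this model, it does not help to reweight the transitions, use feature-specific or non-convex penalties, or select features greedily. Both parts are unconditional, but neither is a statement about all polynomial-time algorithms.

**Remark 5. (Policy Evaluation vs. Regression)** We borrow from Kelner et al. (2024) and Buhai et al. (2024) the idea of hiding a sparse direction of low variance. In their work, that direction makes the Gram matrix ill-conditioned. Here it appears only during a short flash, so the Gram matrix remains well-conditioned. The flash lies between a long phase with orthogonal features and the payoff that those features predict, and no window sees both.

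**The hard problems.** Let
$$L_0=\lfloor\Lambda\rfloor,\qquad b=2\Big\lfloor\frac{\sqrt{s-1}}{2L_0}\Big\rfloor,\qquad a=L_0b,\qquad k=a^2.$$
Then $a,b,k$ are positive even integers and $(s-1)/4\le k\le s-1$. Also $k\ge H/m$ and $D\le k^{1/4}$. Put $\theta=256\varepsilon/H\le1$.

For each $k$-subset $S$ of $\{1,\dots,d-1\}$, problem $S$ repeats the following cycle, with a fresh uniform sign $z$ each time.

- *Cue*, steps $i=K+m,\dots,m+1$. Draw $x\in\{\pm1\}^{d-1}$ once, uniformly subject to $\sum_{j\in S}x_j=za$. The features are $\varphi_j=\gamma^ix_j$ for $j\ge1$.
- *Flash*, steps $i=m,\dots,1$. Draw $x'\in\{\pm1\}^{d-1}$ once, uniformly subject to $\sum_{j\in S}x'_j=zb$. The features are $\varphi_j=\gamma^iL_0x'_j$ for $j\ge1$.
- *Payoff*, steps $i=K,\dots,1$. Draw a sign $y$ once, with mean $\theta z$. The reward is $y$, and $\varphi_0=yg_i$.

All other features and rewards are zero. The state is the position in the cycle together with the current $x$, $x'$ or $y$. This is a Markov chain, since $x$ and $x'$ each determine $z$. In the *null problem*, $x$, $x'$ and $y$ are independent and uniform.

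The value is $Hyg_i$ in the payoff and $\gamma^i\theta zHg_K$ before it. In both the cue and the flash, $\sum_{j\in S}\varphi_j=\gamma^iza$. Hence the value functions are
$$V^S=H\varphi_0+\frac{\theta Hg_K}a\sum_{j\in S}\varphi_j,\qquad V^{\rm null}=H\varphi_0.$$

Because $a^2=k$, we have $\mathbb Exx^\top=I$. Also $\mathbb Ex'x'^\top\preceq\frac k{k-1}I$. The cue has stationary mass at least $1/3$, and $\gamma^{K+m}\ge1/32$. Together with $mL_0^2\le H$ and Eq. 1, this places every Gram matrix between $c_0I$ and $2I$. All these problems therefore belong to $\mathcal C(s,d,L)$.

For $w\in\{a,b\}$, consider the density of the uniform law on $\{\sum_{j\in S}x_j=w\}$ relative to the uniform law on the cube. Let $E_w^S$ and $O_w^S$ be its even and odd parts under $x\mapsto-x$. Let $Z_S$ be the likelihood ratio of one window of problem $S$ relative to the null problem. We write $\mathbb E_0$ for expectation under the null problem.

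**Lemma 2.** *The quantities $\chi_u=\mathbb E_0Z_SZ_{S'}-1$ and $o_u=\mathbb E_0O_a^SO_a^{S'}$ depend only on $u=|S\cap S'|$. They satisfy $o_0=0$, $0\le o_u\le C\sqrt k$ and $0\le\chi_u\le Ck$. For $u\le k^{1/4}$,*
$$\chi_u\le\frac{Cm}H\Big(\frac{\theta^2u}{\Lambda^2k}+\frac{u^2}{k^2}\Big). \tag{7}$$

*Proof of Lemma 2.* Under the constraint $\sum_{j\in S}x_j=w$, let $c_l(w)$ be the mean of a product of $l$ distinct coordinates in $S$. Then
$$c_1(w)=\frac wk,\qquad c_2(w)=\frac{w^2-k}{k(k-1)}.$$
By Parseval's identity, $\sum_l\binom klc_l(w)^2$ is the reciprocal of the probability that $k$ uniform signs sum to $w$. Since $w$ is even and $w\le\sqrt k$, Stirling's formula bounds this by $C\sqrt k$.

Expanding in Walsh characters gives
$$e_u(w):=\mathbb E_0E_w^SE_w^{S'}=\sum_{l\text{ even}}\binom ulc_l(w)^2,\qquad o_u(w):=\mathbb E_0O_w^SO_w^{S'}=\sum_{l\text{ odd}}\binom ulc_l(w)^2.$$
Mixed products have mean zero. In particular, $e_u(w)+o_u(w)\le C\sqrt k$.

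Every phase lasts at least $m$ steps, so a window meets at most two phases. The position in the cycle is uniform in all the problems. Given the position, we have the following cases.

| Phases met | $Z_S$ | Mean of $Z_SZ_{S'}$ |
|---|---|---|
| payoff only | $1$ | $1$ |
| cue only, or payoff then cue | $E_a^S(x)$ | $e_u(a)$ |
| cue then flash | $E_a^S(x)E_b^S(x')+O_a^S(x)O_b^S(x')$ | $e_u(a)e_u(b)+o_u(a)o_u(b)$ |
| flash then payoff | $E_b^S(x')+\theta yO_b^S(x')$ | $e_u(b)+\theta^2o_u(b)$ |

This proves $0\le\chi_u\le Ck$.

Now let $u\le k^{1/4}$, and use $\binom ul\le(u/k)^l\binom kl$. The terms with $l\ge3$ contribute at most $C\sqrt k(u/k)^3\le Cu^2/k^2$. Those with $l\ge4$ contribute at most $C\sqrt k(u/k)^4\le Cu^2/k^3$. Since $c_2(a)=0$ and $b^2=k/L_0^2$,
$$e_u(a)\le1+\frac{Cu^2}{k^3},\quad e_u(b)\le1+\frac{Cu^2}{k^2},\quad o_u(a)\le\frac{Cu}k,\quad o_u(b)\le\frac u{L_0^2k}+\frac{Cu^2}{k^2}.$$
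Each of the last two rows of the table has probability at most $m/H$. For the second row, we use $1/k\le m/H$. Summing over the rows proves Eq. 7. ∎

*Proof of Theorem 3.*

**Step 1: What an accurate estimate must do.** Let $S,S'$ be independent and uniform, and let $U=|S\cap S'|$. Since $k^2/(d-1)\le d^{-1/2}$,
$$\Pr(U\ge u)\le d^{-u/2}/u!. \tag{8}$$
Let $\nu$ be the null stationary law conditioned on the cue. For any function $f$, the mean of $zf$ on the cue of problem $S$ equals $\langle f,O_a^S\rangle_\nu$. On the cue, $V^{\rm null}=0$ and $zV^S\ge\theta H/64=4\varepsilon$. Hence
$$\|f\|_\nu\le\sqrt3\,\|f-V^{\rm null}\|_{\mu_{\rm null}},\qquad\langle f,O_a^S\rangle_\nu\ge4\varepsilon-\sqrt3\,\|f-V^S\|_{\mu_S}. \tag{9}$$

**Step 2: Part (a).** Under the null problem, given the positions and payoff signs in the sample, all remaining signs are independent and uniform. Expand functions of the sample in the Walsh characters of those signs, and group the characters by the set $A$ of columns they involve. This is an orthogonal decomposition. An estimator of degree $D$ has components only for $|A|\le D$.

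The likelihood ratio of the whole sample under problem $S$ has components $Z^A$ for $A\subseteq S$. The component $Z^A$ is the same for every $S\supseteq A$, because the joint law of the positions, the payoff signs and the columns in $A$ is the same. Taking two sets with intersection $A$ shows that $\mathbb E_0(Z^A)^2\le(1+\chi_{|A|})^N$.

By Eq. 7 and $n\le c\,n_D\log d$, we have $N\chi_u\le(u/4)\log d$ for all $u\le D$. Therefore $\bar Z_S=\sum_{A\subseteq S,\,|A|\le D}Z^A$ satisfies
$$\mathbb E_0\bar Z_S\bar Z_{S'}\le\sum_{u\le U}\binom Uud^{u/4}\le(2d^{1/4})^U.$$

Suppose that a degree-$D$ estimator has mean squared error at most $\varepsilon^2$ on every problem. By Eq. 9 and a change of measure, every $S$ satisfies
$$2\varepsilon\le\mathbb E_0\big[\bar Z_S\langle\widehat V,O_a^S\rangle_\nu\big].$$
Average over $S$ and apply the Cauchy–Schwarz inequality. Eqs. 8 and 9 give
$$4\varepsilon^2\le\mathbb E_0\|\widehat V\|_\nu^2\cdot\mathbb E\big[o_U(2d^{1/4})^U\big]\le3\varepsilon^2\cdot C\sqrt k\,\big(e^{2d^{-1/4}}-1\big)\le\frac{C\varepsilon^2}{\sqrt s}.$$
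This is false once $s$ exceeds an absolute constant.

**Step 3: One query excludes few problems.** We use the correlation argument of Feldman et al. (2017). Let a query $q$ have mean $p_0$ under the null problem and mean $p_S$ under problem $S$. Suppose that $p_0$ is not a valid answer for $S$. Then $\Delta=|p_S-p_0|$ satisfies
$$\operatorname{Var}_0(q)\le p_0(1-p_0)\le p_S(1-p_S)+\Delta<2N\Delta^2.$$

Let $\mathcal B$ be the collection of such $S$ with $p_S>p_0$, and suppose that it has probability $\pi>0$. Average the identity $p_S-p_0=\mathbb E_0[(q-p_0)(Z_S-1)]$ over $\mathcal B$ and apply the Cauchy–Schwarz inequality. This gives
$$\frac1{2N}\le\mathbb E[\chi_U\mid S,S'\in\mathcal B]\le\max_{u\le D}\chi_u+\frac{Ck\,d^{-(D+1)/2}}\pi,$$
where we used Eq. 8, which holds for each fixed $S$.

Since $n\le c\,n_D/D$, Eq. 7 bounds the maximum by $1/(4N)$. Moreover, $N\le cHs^2/m\le cs^3$. Thus $\pi\le s^4d^{-(D+1)/2}\le d^{-(D-1)/2}$. The same bound holds for $p_S<p_0$.

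**Step 4: Part (b).** Suppose that the algorithm makes at most $d^{(D-1)/2}/12$ queries, and answer each query by its null mean. By Step 3, whatever the algorithm's random seed, all the answers are valid for at least $5/6$ of the sets $S$.

For each $S$, there is a valid oracle that returns the null mean whenever that is allowed. Over the seed and a uniform $S$, our run is therefore $\varepsilon$-accurate for problem $S$ with probability at least $1/2$. It is $\varepsilon$-accurate for the null problem with probability at least $2/3$. Hence some fixed function $f$ is accurate both for the null problem and for a collection $\mathcal B$ containing at least $1/6$ of the sets $S$.

Averaging Eq. 9 over $\mathcal B$ and applying the Cauchy–Schwarz inequality, we obtain
$$4\varepsilon^2\le3\varepsilon^2\,\mathbb E[o_U\mid S,S'\in\mathcal B]\le C\varepsilon^2\sqrt k\,d^{-1/2}.$$
This is again false for large $s$. ∎

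### 5.2. The Gap Is Computational, and Its Size Is Tight

**Theorem 4.** *The following hold uniformly over $\mathcal C(s,d,L)$.*

*(a) An estimator based on exhaustive search satisfies $\mathbb E\|\widehat V-V\|_\mu^2\le CH^3s\log(dnL)/n$.*

*(b) For $0<\varepsilon\le H$, a polynomial-time estimator achieves $\mathbb E\|\widehat V-V\|_\mu^2\le\varepsilon^2$ with*
$$n\le Cs\log d\,\Big(\frac{H^3\Lambda^2}{\varepsilon^2}+HL^2\log^2\frac{2H}\varepsilon\Big).$$

**Remark 6. (Size of the Gap)** The second term in (b) is dominated by the first when $L^2\le H/m$, and otherwise when $\varepsilon$ is small enough. Part (b) then matches Theorem 3(a) up to a constant, in the regime of Remark 4. For example, take $m=1$, $L^2=H$, $\varepsilon=H/256$, $s\ge C\max\{DH,D^4\}$ and $d\ge s^4$. Exhaustive search needs $O(Hs\log d)$ transitions. Degree-$D$ estimators need $\Omega(H^2s\log d)$, and that many suffice in polynomial time.

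**Remark 7. (The Role of Look-Ahead)** Duan and Wainwright (2022) show that look-ahead helps when the model is misspecified and the chain mixes slowly. Here the model is exact, and the bound in (a) does not depend on $m$. Look-ahead reduces the additional factor that is due to limited computation.

The proof of (a) follows the Le Cam–Birgé principle of building an estimator from pairwise tests. The proof of (b) uses exponentiated gradient (Kivinen & Warmuth, 1997), with restarts in the spirit of Agarwal et al. (2012).

For a function $f$ and a window, put $e=f-V$ and
$$G=\sum_{i<m}\gamma^iR(X_i)+\gamma^mV(X_m),\qquad\zeta=G-V(X_0),\qquad\Delta=e(X_0)-\gamma^me(X_m).$$
Then $|G|\le H$ and $\mathbb E[\zeta\mid X_0]=0$. The observable TD error is
$$\delta_f=f(X_0)-\sum_{i<m}\gamma^iR(X_i)-\gamma^mf(X_m)=\Delta-\zeta.$$
Let $\omega(y)=2-y^2/H^2$, which lies in $[1,2]$ for $|y|\le H$.

**Lemma 3.** *Let $|f|\le H$, $h=e(X_0)/\omega(V(X_0))$ and $Y=h\delta_f$. Then $\mathbb EY\ge m\|e\|_\mu^2/(8H)$ and $\mathbb EY^2\le132H^2\,\mathbb EY$.*

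*Proof of Lemma 3.* Let $\omega_0=\omega(V(X_0))$, $\omega_1=\omega(G)$, $e'=\gamma^me(X_m)$ and $B=(e'-h\omega_1)^2/\omega_1$. Expanding $B$ gives
$$2h\Delta=\frac{e(X_0)^2}{\omega_0}-\frac{e'^2}{\omega_1}+h^2(\omega_0-\omega_1)+B.$$
We can write $G=\gamma^mV(X_m)+(1-\gamma^m)y$ with $|y|\le H$, so concavity gives $\omega_1\ge\gamma^m\omega(V(X_m))$. Also, $\mathbb E[\omega_0-\omega_1\mid X_0]=\mathbb E[\zeta^2\mid X_0]/H^2$. By stationarity,
$$2\mathbb EY\ge(1-\gamma^m)\,\mathbb E\frac{e(X_0)^2}{\omega_0}+\frac{\mathbb Eh^2\zeta^2}{H^2}+\mathbb EB. \tag{10}$$
This proves the first claim.

Next, $\Delta=h(\omega_0-\omega_1)-(e'-h\omega_1)$ and $|\omega_0-\omega_1|\le2|\zeta|/H$. Hence $\Delta^2\le8h^2\zeta^2/H^2+4B$. Since $|h|\le2H$, we get $Y^2\le66h^2\zeta^2+32H^2B$. Eq. 10 now gives the second claim. ∎

*Proof of Theorem 4.*

**Step 1: Part (a).** We have $\|\alpha^*\|_2\le H/\sqrt{c_0}$. Take all $s$-sparse vectors whose entries lie on a grid of mesh $H/(nLs)$ in $[-H/\sqrt{c_0},H/\sqrt{c_0}]$. Let $\mathcal F$ consist of the corresponding functions, clipped to $[-H,H]$. Then $\log|\mathcal F|\le Cs\log(dnL)$, and some $V^\circ\in\mathcal F$ is uniformly within $H/n$ of $V$.

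With $\eta=1/(528H^2)$, define
$$\Psi(f,f')=\sum_{\text{windows}}\log\Big(1+\eta\,\frac{(f-f')(X_0)}{\omega(f'(X_0))}\,\delta_f\Big),\qquad\widehat V=\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}\Psi(f,f').$$
The term added to 1 is at most $1/132$ in absolute value. Since $\delta_V=-\zeta$, we have $\mathbb E\exp\Psi(V,f')=1$. Lemma 3 and the inequality $(1+t)^{-1}\le1-t+2t^2$, valid for $t\ge-1/2$, give
$$\mathbb E\exp(-\Psi(f,V))\le\exp\big(-cn\|f-V\|_\mu^2/H^3\big).$$

Let $\ell=\log(2|\mathcal F|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
$$\Psi(V,f)\le\ell,\qquad\Psi(f,V)\ge cn\|f-V\|_\mu^2/H^3-\ell.$$
Replacing $V$ by $V^\circ$ in either argument changes $\Psi$ by at most $C$. Therefore
$$\Psi(\widehat V,V)\le\max_{f'\in\mathcal F}\Psi(\widehat V,f')+C\le\max_{f'\in\mathcal F}\Psi(V^\circ,f')+C\le\ell+2C.$$
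Thus $\|\widehat V-V\|_\mu^2\le CH^3\ell/n$. Integrating over $\delta$ proves (a).

**Step 2: One run of the efficient method.** For $f=f_\alpha$, let $q=\phi(X_0)\delta_f$ and $J(\alpha)=\mathbb E\,q^\top(\alpha-\alpha^*)$. Stationarity gives
$$2J(\alpha)=\mathbb E\Delta^2+(1-\gamma^{2m})\|e\|_\mu^2.$$
By Eq. 3 and the orthogonality of the $\xi_t$, we have $\mathbb E\zeta^2\le mH$. Also $\mathbb E[\zeta^2\mid X_0]\le H^2$. Hence $\mathbb E\varphi_j(X_0)^2\zeta^2\le2mH\Lambda^2$, and
$$\mathbb Eq_j^2\le4mH\Lambda^2+4L^2J(\alpha).$$

Suppose that an $s$-sparse $\alpha^\circ$ satisfies $\|\alpha^\circ-\alpha^*\|_2\le\varrho$, and let $\rho=\sqrt{2s}\,\varrho$. Then $\alpha^*$ lies in the $\ell_1$-ball of radius $\rho$ around $\alpha^\circ$. Run exponential weights with step $\eta$ on the $2d$ vertices of this ball for $N'$ rounds. Round $t$ plays the weighted mean $\alpha_t$, computes $q_t$ from a fresh window, and charges the vertices the losses $\pm q_{tj}$.

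If $1/\eta\ge8\rho L^2+4LH$, then $\eta|q_{tj}|\le1$. The standard second-order regret bound for exponential weights then reads
$$\sum_tq_t^\top(\alpha_t-\alpha^*)\le\rho\Big(\frac{\log2d}\eta+\eta\sum_{t,j}p_{tj}q_{tj}^2\Big),$$
where $p_{tj}$ is the total weight of the two vertices in direction $j$. Take expectations and move the terms in $J$ to the left. By convexity, the average iterate $\bar\alpha$ satisfies
$$\mathbb E\|\bar\alpha-\alpha^*\|_2^2\le\frac{8H\rho}{c_0m}\Big(\frac{\log2d}{\eta N'}+4\eta mH\Lambda^2\Big).$$

Choose $1/\eta=C(\rho H^2\Lambda^2/\varrho^2+\rho L^2+LH)$ and $N'=\lceil CH\rho\log d/(m\eta\varrho^2)\rceil$. The right-hand side is then at most $\varrho^2/576$. Since $\sqrt sLH^2/\varrho\le sH^3/\varrho^2+HL^2$, the run uses at most
$$Cs\log d\,\big(H^3\Lambda^2/\varrho^2+HL^2\big)$$
transitions. Keeping the $s$ largest entries of $\bar\alpha$ at most doubles its error. The resulting output is within $\varrho/6$ of $\alpha^*$ with probability at least $3/4$.

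**Step 3: Restarts.** Let $\varrho_i=2^{i-3}\varepsilon$, and let $I$ be the least index with $\varrho_I\ge H/\sqrt{c_0}$. Start from $\alpha^\circ=0$. For $i=I,\dots,1$, perform $Ci$ independent runs with $\varrho=\varrho_i$. Replace $\alpha^\circ$ by an output that is within $\varrho_i/3$ of more than half of the outputs and within $2\varrho_i$ of $\alpha^\circ$, if there is one.

By Hoeffding's inequality, a stage that starts within $\varrho_i$ of $\alpha^*$ ends within $\varrho_i/2$, except with probability $8^{-i}$. If the first failure occurs at stage $i$, the final distance is at most $5\varrho_i$. Consequently,
$$\mathbb E\|\widehat V-V\|_\mu^2\le2\Big(\frac{\varepsilon^2}{64}+25\sum_{i\ge1}8^{-i}\varrho_i^2\Big)\le\varepsilon^2.$$
Summing the costs of the stages gives the stated budget. ∎

## 6. Conclusions

For normalized features, constant compatibility, and large $n$ and $d$, the factor $H^4L^2$ in the squared estimation error of Ghavamzadeh et al. (2011) can be lowered to $H^3\min\{L^2,H\}$. No choice of the regularization parameter lowers it further. With look-ahead $m$, the exact factor is $H^3\min\{L^2,H/m\}$. On independent windows, and for large $s$ and $d$, low-degree and statistical query methods pay the same factor, although exhaustive search needs only $H^3$.

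Three questions are left open.

1. Does the gap hold for all polynomial-time algorithms under a standard hardness assumption?
2. Theorem 3 covers sample sizes up to order $Hs^2\log d$. Does the gap persist beyond that?
3. The hard chains are far from reversible. Does the gap survive for reversible chains?
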